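# A Transfer Theorem for Strong Models and the Linear Inequalities for Total Conditional Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vereshchagin constructed strings whose strong sufficient statistics are all much more complex than their minimal sufficient statistics. We prove that every example of this form has a probabilistic explanation. Take a list of requirements, each saying that a string has, or does not have, an ordinary or a strong model with given parameters. Up to a loss in the parameters, some string meets the requirements if and only if some finite random experiment with gradually disclosed hidden variables meets their probabilistic counterparts. For $n$-bit strings, parameters at most $n$ and polynomially many requirements, the loss is of the order of $\log n$ plus the complexity of the list. We deduce that, for a fixed number of strings and with logarithmic precision, total conditional complexity obeys exactly the linear inequalities valid for $\min_s\,(s+H(X|Y,\Theta_0,\dots,\Theta_s))$. In particular, every information inequality whose smaller side has a common condition remains true for total complexity, although symmetry of information fails for it.

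## 1 Introduction

### 1.1 Descriptions and strong descriptions

In algorithmic statistics a binary string $x$ is explained by a finite set $A\ni x$, called a model. The model is an *$(i,j)$-description* of $x$ if its Kolmogorov complexity $C(A)$ is at most $i$ and $\log|A|\le j$. When $C(A)+\log|A|$ is close to $C(x)$, the model is a sufficient statistic. The position of $x$ in $A$ is then regarded as noise, and $A$ as the useful information in $x$.

This reading is spoiled by the universal models of [3, 12], which are built from nothing but an enumeration of simple strings and still provide optimal descriptions for all data. Vereshchagin [9] therefore proposed to use the *total conditional complexity* $CT(u|v)$. It is the least length of a program that halts on every input and maps $v$ to $u$. A description $A$ of $x$ is *$l$-strong* if $CT(A|x)\le l$. See [11] for a survey.

### 1.2 Strange strings and statistical experiments

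The main theorem of [10] says that, for $l\le i$ and $i+j\le n-3$, some $n$-bit string of complexity $i+j+O(\log n)$ has an $(i+O(\log n),j)$-description, but has neither an $(i,n-i-3)$-description nor an $l$-strong $(i+j,n-i-j-3)$-description. No short total program can remove the noise from such a string, and these strings are now called *strange*. The same paper asks whether they can be likely outcomes of a statistical experiment, and finds a set most of whose elements are strange.

Other central existence theorems of the field have the same form: certain descriptions are required and others are forbidden. Examples are the theorems on the shapes of structure functions for all models [12], for restricted families of models [13], and for strings whose best models are strong [7]. Their proofs construct a string against an enumeration of simple sets. We ask which lists of requirements can be met at all.

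*Example 1.* Choose a function $G:\{0,1\}^j\to\{0,1\}^{n-j}$ and a string $Z\in\{0,1\}^j$ uniformly and independently, and let $X=(Z,G(Z))$. Imagine that an observer can buy $G$ for $i$ bits, far less than its entropy. If he pays, he knows a set of size $2^j$ containing $X$. If he does not, he sees a uniformly distributed $n$-bit string. A partition into cells of size $2^{n-i-j}$, fixed in advance, very likely separates $X$ from all other points of the graph of $G$. Naming the cell of $X$ thus costs $i+j$ bits whether he buys $G$ or not. So $X$ behaves like a strange string.

### 1.3 Inequalities for total conditional complexity

Hammer, Romashchenko, Shen and Vereshchagin [4] proved that ordinary complexity and Shannon entropy obey the same linear inequalities. A version for space-bounded complexity is given in [1]. Both results rest on symmetry of information. For total complexity the relevant inequality
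$$C(y)+CT(x|y)\le C(x,y)+O(\log n)\tag{1}$$
is false for $n$-bit strings: $y$ can be a shortest program for $x$ while $CT(x|y)$ is of order $n$ [10]. Composition of programs gives some laws, such as the triangle inequality. We know of no earlier description of the remaining ones, nor of a proof even of
$$CT(x,y,z|w)+CT(z|w)\le CT(x,z|w)+CT(y,z|w)+O(\log n).\tag{2}$$

### 1.4 Games and portions

Our proofs use several known ideas. The translation of statements about complexity into games goes back to An. Muchnik, see [8]. A computable winning strategy is obtained from a randomized one in [13], as in our Lemma 4. Cutting an enumeration into portions according to the binary expansion of its length, and recovering large portions from small ones, comes from the theory of universal models [3, 12, 11]. The proof in [10] exploits the fact that short total programs are discovered only a few times. Milovanov [7] showed that, for negligible $l$, the $l$-strong models are essentially the cells of simple partitions. Our use of the minimax theorem is in the spirit of Yao's principle [14], and Lemma 5 is an $\varepsilon$-net argument [5].

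### 1.5 Our results

We allow an experiment to have a sequence of hidden variables $\Theta_0,\Theta_1,\dots$, where the knowledge of $\Theta_0,\dots,\Theta_s$ costs $s$ bits whatever its entropy. Theorem 1 says that a list of required and forbidden descriptions, ordinary or strong, can be met by a string if and only if it can be met by such an experiment. For $n$-bit strings and lists of polynomial length and logarithmic complexity, with parameters at most $n$, each direction loses $O(\log n)$. The main point is the passage from strings to experiments: arguments like Example 1 are a complete method for these problems.

Theorems 2 and 3 identify the Shannon counterpart of total conditional complexity and characterize its linear inequalities. Theorem 4 gives a large explicit class of valid ones. It contains (2), and also the non-Shannon inequality of Zhang and Yeung [15] with a common condition added to all joint complexities.

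## 2 Preliminaries

We fix a universal machine $U$ and identify finite objects with their codes. Logarithms are binary. For a tuple $x=(x_1,\dots,x_k)$ and $I\subset\{1,\dots,k\}$, the subtuple with indices in $I$ is denoted by $x_I$, and $x_\emptyset$ is the empty string. All random variables take finitely many values. An *information inequality* is a homogeneous linear inequality for the entropies of subtuples that holds for all tuples of random variables.

We use the elementary upper bounds for complexity, Chernoff bounds, and the following facts.

- With the empty condition, $CT$ equals $C$ up to $O(1)$.
- A linear inequality holds for the complexities of subtuples of strings of length at most $n$, up to $O(\log n)$, if and only if it is an information inequality [4].
- (Minimax theorem.) If $\Delta$ and $K$ are nonempty convex sets in finite-dimensional spaces, $\Delta$ is compact and $f$ is affine in each argument, then $\min_\Delta\sup_K f=\sup_K\min_\Delta f$.

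**Patterns.** Fix a finite nonempty set $\mathcal X$ of strings. There are two kinds of patterns.

- A *plain pattern* $(\mathcal A,i)$ consists of a family $\mathcal A$ of subsets of $\mathcal X$ and an integer $i$. A string $x\in\mathcal X$ *has* it if $x\in A$ for some $A\in\mathcal A$ with $C(A)\le i$.
- A *strong pattern* $(g,j,i,l)$ consists of a map $g$ from $\mathcal X$ to strings and integers $j\ge0$, $i$, $l$. A string $x\in\mathcal X$ *has* it if $g(x)$ has an $l$-strong $(i,j)$-description.

Typically $g$ is the identity or picks a part of a tuple. The numbers $i$ and $l$ are the *budgets* of the pattern.

A *specification* $\Sigma$ consists of $\mathcal X$ and a finite list of patterns, each marked as required or forbidden. A string $x\in\mathcal X$ *satisfies* $\Sigma$ if it has all required patterns and no forbidden one. The relaxed specification $\Sigma^e$ is obtained by adding $e$ to the budgets of required patterns and subtracting $e$ from those of forbidden ones.

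**Selections.** An observer who has spent $s$ of his $i$ bits can still name one of $2^{i-s}$ sets. Accordingly, a *selection* for a plain pattern is a sequence of lists $L_0,L_1,\ldots\subset\mathcal A$ with $|L_s|\le2^{i-s}$. It *catches* $x$ if $x$ lies in a member of some $L_s$.

The *degree* of a family of sets is the largest number of its members that share a point. A selection for a strong pattern is a sequence of pairs $(F_s,L_s)$ with the following properties.

- $F_s$ is a family of degree at most $2^{l-s}$, consisting of nonempty subsets of $g(\mathcal X)$ of size at most $2^j$.
- $L_s\subset F_0\cup\dots\cup F_{s-1}$ and $|L_s|\le 2^{i-s}$.

It catches $x$ if $g(x)$ lies in a member of some $L_s$.

**Experiments.** An *experiment* consists of jointly distributed random variables $X,\Theta_0,\Theta_1,\dots$, all but finitely many of them constant. We write $\Theta^s=(\Theta_0,\dots,\Theta_s)$. Bounds on conditional probabilities and expectations refer to every value of the condition that has positive probability.

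Let $X$ take values in $\mathcal X$. The experiment *has* a pattern if there is a random selection for it whose $s$-th term is a function of $\Theta^s$, and which catches $X$ with probability one. It *avoids* a plain pattern $(\mathcal A,i)$ if
$$\Pr[X\in A\mid\Theta^s]\le2^{s-i}\qquad\text{for all }s\ge0\text{ and }A\in\mathcal A.\tag{3}$$

For a strong pattern we need a randomized version of a partition. A *coarsening* assigns weights $w(B)\ge0$ to the nonempty sets $B\subset g(\mathcal X)$ of size at most $2^j$, so that $\sum_{B\ni y}w(B)\le1$ for every $y$. Given $y$, it reports a set $B\ni y$ with probability $w(B)$, and nothing with the remaining probability. This is coarsening at random in the sense of [6].

Let $\mu_t$ be the conditional distribution of $g(X)$ given $\Theta^t$. The experiment *avoids* $(g,j,i,l)$ if, for all $0\le s<t$ and all coarsenings $w$,
$$\mathbb E\Big[\sum_{B:\ \mu_t(B)>2^{t-i}}w(B)\,\mu_t(B)\ \Big|\ \Theta^s\Big]\le2^{s-l}.\tag{4}$$
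The left side is the conditional probability that the set $B$ reported for $g(X)$ has $t-\log\mu_t(B)<i$.

An experiment *satisfies* $\Sigma$ if it has all required patterns and avoids all forbidden ones. This definition involves no algorithms.

**Rounding.** A number $\rho\ge1$ is a *rounding factor* for $\mathcal A$ if the following holds for all $\tau>0$ and all weights $\lambda(A)\ge0$ on $\mathcal A$ of total at most one. The points $x$ with $\sum_{A\ni x}\lambda(A)\ge\tau$ can be covered by at most $\rho/\tau$ members of $\mathcal A$.

The number $1+\log|\mathcal X|$ is always a rounding factor. Indeed, for $\tau>1$ there is nothing to cover. Otherwise draw $\lfloor\tau^{-1}\ln|\mathcal X|\rfloor+1$ times independently according to $\lambda$. Each point in question is missed with probability less than $1/|\mathcal X|$.

## 3 Results

Let $\Sigma$ be a specification with $m\ge1$ patterns. Let the integer $n\ge2$ be an upper bound for all budgets and for all the numbers $\log|g(\mathcal X)|$. Let $\rho$ be a common rounding factor for the families in the forbidden plain patterns. Put
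$$\varepsilon=C(\Sigma)+\log(mn\rho).$$
If $\mathcal X\subset\{0,1\}^n$ and $m$ is polynomial in $n$, we can take $\varepsilon=C(\Sigma)+O(\log n)$.

**Theorem 1.** *There is $e=O(\varepsilon)$, with a constant depending only on the machine and the encodings, such that:*

*(a) if some string satisfies $\Sigma$, then some experiment satisfies $\Sigma^e$;*

*(b) if some experiment satisfies $\Sigma$, then some string satisfies $\Sigma^e$.*

*If $e=O(\varepsilon+m\log n)$ is allowed in (a), then for each required plain pattern the lists $L_s$ may be taken empty except for one non-random value of $s$.*

In the next two examples $\mathcal X=\{0,1\}^n$, and $\mathcal A_j$ is the family of its subsets of size at most $2^j$.

*Example 1, continued.* Let $l\le i$ and $i+j\le n$. Put $\Theta_i=G$ and let the other hidden variables be constant. This experiment has $(\mathcal A_j,i)$ and avoids $(\mathcal A_{n-i},i)$.

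It also avoids $(\mathrm{id},n-i-j,i+j,l)$. Indeed, $\mu_t(B)>2^{t-i-j}$ is possible only if $t\ge i$ and $B$ contains two points of the graph of $G$. The set reported for $X$ contains a second such point with probability at most $2^{n-i-j}2^{-(n-j)}=2^{-i}$. This gives (4) for $s<i$, and for $s\ge i$ the right side of (4) is at least one. Theorem 1 thus yields the three description properties from [10], up to $O(\log n)$.

*Example 2.* Let $h:\{0,\dots,k\}\to\{0,\dots,n\}$ be strictly decreasing, with $h(k)=0$ and $C(h)=O(\log n)$. Let $X$ be uniform, and for $s\le k$ let $\Theta_s$ consist of its first $n-h(s)$ bits. For each $s\le k$ this experiment avoids $(\mathcal A_{h(s)},s)$. It has $(\mathrm{id},h(s),s+1,0)$: take for $F_0$ the partition by prefixes of length $n-h(s)$, and put the cell of $X$ in $L_{s+1}$.

Hence one string has, for all $s\le k$, an $O(\log n)$-strong $(s+O(\log n),h(s))$-description and no $(s-O(\log n),h(s))$-description. In [7] this was obtained with precision $O(\sqrt{n\log n})$.

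We turn to total conditional complexity. For an experiment with $X=(X_1,\dots,X_k)$ define
$$HT(X_I|X_J)=\min_{s\ge0}\ \big(s+H(X_I|X_J,\Theta^s)\big).$$

**Theorem 2.** *Fix $k$.*

*(a) For all strings $x_1,\dots,x_k$ of complexity at most $n$ and length at most $L$, there is an experiment such that, for all $I,J$,*
$$CT(x_I|x_J)=HT(X_I|X_J)+O(\log n+C(L)).$$

*(b) For every experiment with rational probabilities there are, for infinitely many $N$, strings $x_1,\dots,x_k$ of length $O(N)$ such that, for all $I,J$,*
$$CT(x_I|x_J)=N\cdot HT(X_I|X_J)+O(\log N).$$
*The constants in (b) depend on the experiment.*

In (a) the length bound enters only through $C(L)$. So the tuple may contain exponentially long codes of models $A\subset\{0,1\}^n$ of complexity at most $n$, and the error is still $O(\log n)$.

Call a pair $p=(I,J)$ a *term*. Write $CT(p)$, $HT(p)$ and $H(p|W)$ for $CT(x_I|x_J)$, $HT(X_I|X_J)$ and $H(X_I|X_J,W)$. Every homogeneous linear inequality can be written, with positive coefficients, as
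$$\sum_{p\in P}\alpha_p\,CT(p)\le\sum_{q\in Q}\beta_q\,CT(q).\tag{5}$$
Ordinary complexities are included, since they are expressed by terms with the empty condition.

**Theorem 3.** *For a fixed inequality (5) the following are equivalent.*

*(a) It holds up to $O(\log n)$ for all strings of length at most $n$.*

*(b) It holds exactly for $HT$ in all experiments.*

*(c) For every ordering $q_1,\dots,q_r$ of $Q$ there are decompositions $\alpha_p=\alpha_{p,0}+\dots+\alpha_{p,r}$ into nonnegative parts such that*
$$\sum_{p\in P}\sum_{s\ge t}\alpha_{p,s}\le\sum_{s\ge t}\beta_{q_s}\qquad(t=1,\dots,r),\tag{6}$$
*and the following is an information inequality in $X_1,\dots,X_k,W_1,\dots,W_r$:*
$$\sum_{p\in P}\sum_{s=0}^r\alpha_{p,s}H(p|W_1,\dots,W_s)\le\sum_{s=1}^r\beta_{q_s}H(q_s|W_1,\dots,W_s).\tag{7}$$

For a large class of inequalities the hidden variables can be removed.

**Theorem 4.** *Assume that all terms on the left side of (5) have the same condition $J$. Then (5) holds up to $O(\log n)$ for all strings of length at most $n$ if and only if it holds for conditional Shannon entropy.*

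Besides (2), this gives for instance
$$2\,CT(x,y,z|w)\le CT(x,y|w)+CT(y,z|w)+CT(x,z|w)+O(\log n).$$
It also shows that every valid upper bound for one conditional complexity by a positive combination of others remains valid for total programs.

The assumption cannot be dropped. Let $X$ consist of two random bits, let $Y$ be the first of them, let $\Theta_0$ be constant and let $\Theta_1=X$. Then $HT(Y)=HT(X|Y)=HT(X,Y)=1$, which explains the failure of (1).

*Remark 1.* Theorem 2 also yields nonlinear laws. For strings of length at most $n$,
$$CT(x,y,z|u,v)+\min\{CT(z|u),CT(z|v)\}\le CT(x,z|u)+CT(y,z|v)+O(\log n).$$
To check this for $HT$, let the two minima on the right be attained at $s$ and $t$, and assume by symmetry that $s\ge t$. Then
$$H(X,Y,Z|U,V,\Theta^s)\le H(X,Z|U,\Theta^s)+H(Y|Z,V,\Theta^t).$$
Now add $s+t+H(Z|V,\Theta^t)$ to both sides. For ordinary complexity the law holds with max in place of min. For total complexity it does not, since empty $y,u$ and $v=z$ would give (1).

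*Remark 2.* Theorems 1 and 3 are reductions. Finding an experiment for a given specification can still be a hard combinatorial problem. Like the theorem of [4], Theorem 3 refers to the class of all information inequalities and does not list them.

## A Appendix: Proofs

The first two lemmas show that having a pattern is essentially the same as being caught by a selection whose $s$-th term has complexity about $s$.

**Lemma 1.** *Consider a selection for a pattern with budgets at most $n$. Assume that for every $s\le n$ its $s$-th term has complexity at most $s+d$. Then every string it catches has the pattern with budgets increased by $O(d+\log n)$.*

*Proof.* If $B\in L_t$, then $t\le i$, and $B$ is given by $L_t$ and an index of $i-t$ bits. Hence $C(B)\le i+O(d+\log n)$. This settles the plain case.

In the strong case $B$ also belongs to some $F_s$, and $s\le l$. Let $y\in B$, and let $B$ be the $a$-th member of $F_s$ containing $y$. Then $a$ can be written with $l-s$ bits. Consider the program that computes $F_s$ and prints its $a$-th member containing the input, or the empty set if there is none. It is total, maps $y$ to $B$ and has length at most $l+O(d+\log n)$. ∎

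**Lemma 2.** *Let $\Pi$ consist of $\mathcal X$ and at most $m$ patterns with budgets at most $n$. Put $e_0=\lceil\log(n+3)\rceil$. For each pattern one can choose a selection, with budgets increased by $e_0$, that catches all strings having the original pattern. Moreover, for every $s\le n$ the terms with indices at most $s$ of all these selections have joint complexity at most $s+O(C(\Pi)+\log mn)$.*

We call these selections *universal*.

*Proof.* For a plain pattern, enumerate the members of $\mathcal A$ of complexity at most $i$. For a strong pattern put $Y=g(\mathcal X)$ and run two enumerations. One lists the programs of length at most $l$ that halt on all inputs from $Y$. The other lists the sets of complexity at most $i$ and size at most $2^j$. All enumerations are without repetitions and are run in parallel.

An enumeration with budget $b$ (equal to $i$ or $l$) lists $N<2^{b+1}$ objects, and none if $b<0$. Write $N$ with $b+1$ binary digits. Let $N(s)$ be obtained by keeping the leading $s$ digits and replacing the others by zeros. The *$s$-th portion* consists of the objects in positions $N(s)+1,\dots,N(s+1)$. It has at most $2^{b-s}$ elements, and every listed object lies in some portion.

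Fix $s\le n$, and take the enumeration that is the last to reach its own value $N(s+1)$. Given $\Pi$, $s$, the index of this enumeration and $s+1$ digits, we can find the moment when this happens. At that moment each enumeration has listed between $N(s+1)$ and $N$ objects, for its own $N$. Its current count therefore has the same leading $s+1$ digits as $N$. Thus portions $0,\dots,s$ of all enumerations have joint complexity at most $s+O(C(\Pi)+\log mn)$. It remains to build selections whose $s$-th terms are computable from $\Pi$ and these portions.

For a plain pattern let $L_s$ be the $s$-th portion.

For a strong pattern let $P_s$ and $Q_s$ be the $s$-th portions of programs and of sets. For any set $B$ of size at most $2^j$ put
$$B[s]=\{y\in B\cap Y:\ U(p,y)=B\text{ for some }p\in P_s\}.$$
For $0\le s\le l$, form $Q'_s$ from $Q_s$ by intersecting each set with $Y$, deleting from it the points of the preceding sets, and discarding empty sets. For other $s$ let $Q'_s$ be empty. Define the selection as follows.

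- $F_s$ consists of $Q'_s$ and all nonempty sets $B[s]$.
- $L_t$ consists of $Q'_{t-1}$ and all nonempty sets $B[s]$ with $B\in Q_t$ and $s<t$.

The family $F_s$ is empty for $s>l$, and otherwise has degree at most $|P_s|+1\le2^{l-s+1}$. Also $|L_t|\le(n+3)2^{i-t}$. So the budgets grow by at most $e_0$.

Let $y\in Y$ have an $l$-strong $(i,j)$-description $B$. Then $B\in Q_t$ and $U(p,y)=B$ with $p\in P_s$, for some $t$ and some $s\le l$. If $s<t$, then $y\in B[s]\in L_t$. Otherwise $t\le l$, and $y$ lies in a member of $Q'_t\subset L_{t+1}$. ∎

Now define a game $\mathcal G(\Sigma)$ with rounds $s=0,1,\dots$. In round $s$, Alice first announces the $s$-th term of a selection for each required pattern. Then Bob does the same for each forbidden pattern. Alice wins if there is a *witness*, that is, a string in $\mathcal X$ caught by all her selections and by none of Bob's.

Once $s$ exceeds all budgets, the terms have to be empty. So the game is finite, one player has a winning strategy, and such a strategy can be computed from $\Sigma$ by exhaustive search.

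**Lemma 3.** *For some $e=O(\varepsilon)$:*

*(a) if a string satisfies $\Sigma$, then Alice wins $\mathcal G(\Sigma^e)$;*

*(b) if Alice wins $\mathcal G(\Sigma)$, then a string satisfies $\Sigma^e$.*

*Proof.* (a) Let $x$ satisfy $\Sigma$, let $e\ge e_0$, and suppose that Bob wins $\mathcal G(\Sigma^e)$. Let him use a winning strategy computed from $\Sigma$ and $e$. Let Alice play the universal selections for the required patterns of $\Sigma$. All of them catch $x$.

By Lemma 2, for $s\le n$ Bob's $s$-th terms have complexity at most $s+O(\varepsilon+\log e)$. By Lemma 1, a string he catches has a forbidden pattern of $\Sigma$ with budgets changed by $-e+O(\varepsilon+\log e)$. If $e$ is a large enough multiple of $\varepsilon$, this change is negative, so he does not catch $x$. Then $x$ is a witness, a contradiction.

(b) Let Alice use a winning strategy computed from $\Sigma$. Let Bob play the universal selections for the forbidden patterns of $\Sigma^{e_0}$, which is legal in $\mathcal G(\Sigma)$. A witness of this play has none of those patterns. For $s\le n$, Alice's $s$-th terms have complexity at most $s+O(\varepsilon)$. By Lemma 1 the witness has every required pattern with budgets increased by $O(\varepsilon)$. ∎

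Next we compare the game with experiments.

**Lemma 4.** *If an experiment satisfies $\Sigma$ and $2^e>m(n+1)^2$, then Alice wins $\mathcal G(\Sigma^e)$.*

*Proof.* Fix any deterministic strategy for Bob. Let Alice play the random selections provided by the experiment. Then Bob's $s$-th terms are functions of $\Theta^s$, and they are empty for $s>n$.

For a forbidden plain pattern $(\mathcal A,i)$ of $\Sigma$, his list $L_s$ has at most $2^{i-e-s}$ members. By (3), it catches $X$ with probability at most $2^{-e}$.

For a forbidden strong pattern, call $B$ *heavy at $t$* if $\mu_t(B)>2^{t-i}$. The probability that $g(X)$ lies in a member of $L_t$ that is not heavy at $t$ is again at most $2^{-e}$. Now let $s<t$ and fix a value of $\Theta^s$. Giving weight $2^{s-l+e}$ to each member of $F_s$ defines a coarsening. By (4), the probability that $g(X)$ lies in a member of $F_s$ that is heavy at $t$ is at most $2^{l-e-s}2^{s-l}=2^{-e}$.

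There are at most $m(n+1)^2$ such events in all, and Bob catches $X$ only if one of them occurs. So $X$ is a witness with positive probability, and Bob's strategy is not winning. As it was arbitrary, Alice has a winning strategy. ∎

For the converse, Bob must be able to replace a coarsening by a family of small degree.

**Lemma 5.** *Let $n\ge2$, $|Y|\le2^n$, $\tau\ge2^{-n}$ and $0<D\le2^n$. Let $w$ be a coarsening on $Y$. Then there is a family $F$ of degree at most $D$, consisting of sets of positive weight, with the following property. If a distribution $\mu$ on $Y$ has $\mu(B)\le\tau$ for all $B\in F$, then*
$$\sum_{B:\ \mu(B)\ge17\tau}w(B)\mu(B)\le\frac{144n^3}{D}.$$

*Proof.* The sum never exceeds one, so for $D\le144n^3$ the empty family will do. Otherwise put each $B$ in $F$ independently with probability $\min\{1,Dw(B)/2\}$. The expected number of members containing a given point is at most $D/2$. So the degree exceeds $D$ with probability at most $2^n\exp(-D/6)<1/2$.

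Put $T=2n+2$. Say that a sequence $z\in Y^K$ *marks* a set if at least $T$ of its terms lie in that set. We also want the following property.

(∗) For every $K\ge1$ and $z\in Y^K$, if the sets marked by $z$ have total weight at least $4nK/D$, then one of them is in $F$.

For a fixed $z$ this fails with probability at most $\exp(-2nK)$, and $\sum_{K\ge1}2^{nK}\exp(-2nK)<1/2$. Hence some $F$ has degree at most $D$ and satisfies (∗). Its size is at most $D|Y|\le2^{2n}$.

Let $\mu$ be as in the statement and let $17\tau\le u\le1$. Denote by $W(u)$ the total weight of the sets with $\mu(B)\ge u$. Draw $K=\lceil2T/u\rceil\le3T/u$ independent points from $\mu$. A given member of $F$ is marked with probability at most
$$\binom KT\tau^T\le\Big(\frac{2.72\,K\tau}{T}\Big)^T\le2^{-T}.$$
So some member of $F$ is marked with probability at most $1/4$.

A set with $\mu(B)\ge u$ receives at least $2T$ points on average. It remains unmarked with probability at most $\exp(-T/4)<1/4$. By Markov's inequality, the marked sets have total weight at least $W(u)/2$ with probability at least $1/2$.

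Thus some sequence marks no member of $F$ and marks total weight at least $W(u)/2$. By (∗),
$$W(u)\le\frac{8nK}{D}\le\frac{24nT}{uD}.$$
The sets with $u\le\mu(B)<2u$ therefore contribute at most $48nT/D\le144n^2/D$ to the sum. Since $\tau\ge2^{-n}$, at most $n$ such ranges are needed to cover $[17\tau,1]$. ∎

**Lemma 6.** *If Alice has a winning strategy in $\mathcal G(\Sigma)$, then some experiment satisfies $\Sigma^e$ with $e=O(\log(mn\rho))$. Its selections for the required patterns are produced by that strategy.*

*Proof.* Fix the strategy. A *position of depth $s$* is a legal sequence of Bob's moves in rounds $0,\dots,s-1$. It determines Alice's moves in rounds $0,\dots,s$. Bob has no choice after round $n$, so a position of depth $n+1$ determines the whole play. Choose a witness for each play.

We will assign to every position a probability distribution on Bob's next move. In the resulting experiment $\Theta_0$ is constant, $\Theta_{s+1}$ is Bob's move in round $s$, and $X$ is the chosen witness. Thus $\Theta^s$ is the position of depth $s$, and Alice's selections show that the experiment has all required patterns.

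Put $\Lambda=m(\rho+n+1+144n^5)$. Write $\Pr_\theta$ and $\mathbb E_\theta$ for the random play continued from the position $\theta$. By backward induction on $s$ we achieve the following at every position $\theta$ of depth $s$.

(i) For each forbidden plain pattern and each $A\in\mathcal A$,
$$2^{i-s}\,{\Pr}_\theta[X\in A]\le\Lambda.$$

(ii) For each forbidden strong pattern and each $B\in F_0\cup\dots\cup F_{s-1}$,
$$2^{i-s}\,{\Pr}_\theta[g(X)\in B]\le\Lambda.$$

(iii) For each forbidden strong pattern, each $t$ with $s<t\le n$ and each coarsening $w$,
$$2^{l-s}\ \mathbb E_\theta\sum_{B:\ \mu_t(B)\ge17\Lambda2^{t-i}}w(B)\mu_t(B)\le\Lambda.$$

Here $\mu_t$ is the distribution of $g(X)$ in the play continued from the position reached at depth $t$. For $s>n$ these statements are trivial.

Let $s\le n$, and suppose that the distributions have been assigned at all deeper positions. Every left side above is then a linear function of the distribution of Bob's move at $\theta$. For (iii) this uses $t>s$. The coarsenings form a polytope, so in (iii) it suffices to consider its vertices.

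We obtain a finite matrix. Its rows are Bob's moves at $\theta$, its columns are the inequalities (i)–(iii), and its entries are the left sides when the given move is made. By the minimax theorem it suffices to find, for every probability distribution $\lambda$ on the columns, a row whose $\lambda$-average is at most $\Lambda$. We construct this move pattern by pattern.

*Columns of type (i).* For a given plain pattern, $\lambda$ puts weights $\lambda(A)$ on $\mathcal A$. The points $x$ with $\sum_{A\ni x}\lambda(A)\ge\rho2^{s-i}$ can be covered by at most $2^{i-s}$ members of $\mathcal A$. Let these form $L_s$. In every continuation the witness lies outside these sets. So the contribution of these columns is
$$2^{i-s}\ \mathbb E\sum_{A\ni X}\lambda(A)\le\rho.$$

*Columns of type (ii).* For a given strong pattern choose $L_s$ in the same way from $F_0\cup\dots\cup F_{s-1}$. As a family of subsets of $g(\mathcal X)$, it has rounding factor $n+1$. So the contribution is at most $n+1$.

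*Columns of type (iii).* For a given strong pattern and a given $t$, let $w_t$ be the sum of the vertices $w$, each multiplied by the $\lambda$-weight of its column. This is again a coarsening. Apply Lemma 5 to $w_t$ with $\tau=\Lambda2^{t-i}$ and $D=2^{l-s}/n$. Let $F_s$ be the union of the resulting families over the at most $n$ values of $t$. Its degree is at most $2^{l-s}$, so the move is legal.

After this move, every position of depth $t$ satisfies (ii) by the induction hypothesis. In particular, $\mu_t(B)\le\Lambda2^{t-i}$ for all $B\in F_s$. By Lemma 5 these columns contribute at most $n\cdot2^{l-s}\cdot144n^3/D=144n^5$.

Summing over the patterns gives at most $\Lambda$, which completes the induction. If $2^e\ge17\Lambda$, then (i) and (iii) give (3) and (4) for $\Sigma^e$. The case $t>n$ of (4) is trivial, since the sum is then empty. ∎

**Proof of Theorem 1.** Part (a) follows from Lemma 3(a) and Lemma 6. Part (b) follows from Lemma 4 and Lemma 3(b). In both cases the second lemma is applied to a relaxation of $\Sigma$ by $O(\varepsilon)$, for which the parameter $\varepsilon$ is larger by at most a constant factor.

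For the last assertion let $x$ satisfy $\Sigma$. For each required plain pattern fix a round in which its universal selection catches $x$, and oblige Alice to announce empty lists for that pattern in all other rounds. The new rules take $O(m\log n)$ bits to describe. The proof of Lemma 3(a) shows that Alice wins the restricted game for some $e=O(\varepsilon+m\log n)$. Apply Lemma 6 to that winning strategy. ∎

To prove the remaining theorems we express total conditional complexity by plain patterns. It suffices to consider disjoint $I,J$ with $I$ nonempty. Indeed, replacing $I$ by $I\setminus J$ changes $CT$ by $O(1)$ and preserves $HT$, and for empty $I$ these quantities are $O(1)$ and $0$.

Let $\mathcal X$ be the set of $k$-tuples of strings of length at most $L$. Let $\mathcal A_{I|J}$ consist of all sets
$$A_f=\{x\in\mathcal X: f(x_J)=x_I\},$$
where $f$ is any map from the possible values of $x_J$ to those of $x_I$.

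**Lemma 7.** *For $x\in\mathcal X$, the least complexity of a member of $\mathcal A_{I|J}$ containing $x$ is $CT(x_I|x_J)+O(C(L)+1)$. The family $\mathcal A_{I|J}$ has rounding factor $1$.*

*Proof.* From $L$ and a total program mapping $x_J$ to $x_I$ we compute a map $f$ with $x\in A_f$, replacing outputs of the wrong form by a default value. Conversely, a program for a set $A_f\ni x$ gives a total program. It searches $A_f$ for a tuple whose $J$-part is the input and prints the $I$-part, or prints the empty string if there is no such tuple.

Now give the sets $A_f$ weights of total at most one. For each value of $x_J$, at most $1/\tau$ values of $x_I$ receive weight at least $\tau$. So $\lfloor1/\tau\rfloor$ maps cover all the corresponding points. ∎

**Proof of Theorem 2.** (a) Let $v_{I|J}$ be the least complexity in Lemma 7. Let $\Sigma$ require all patterns $(\mathcal A_{I|J},v_{I|J})$ and forbid all patterns $(\mathcal A_{I|J},v_{I|J}-1)$. The given tuple satisfies $\Sigma$. Here $m$ is constant, $\rho=1$ and $\varepsilon=O(\log n+C(L))$. Take the experiment provided by the last assertion of Theorem 1, with $e=O(\varepsilon)$.

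For any distribution, Jensen's inequality gives
$$H(X_I|X_J)\ge-\log\max_f\Pr[f(X_J)=X_I].$$
Apply this for each value of $\Theta^s$ and use (3). We get $s+H(X_I|X_J,\Theta^s)\ge v_{I|J}-1-e$ for every $s$.

On the other hand, consider the one value of $s$ at which the lists for $\mathcal A_{I|J}$ are nonempty. Given $\Theta^s$ and $X_J$, the variable $X_I$ takes at most $2^{v_{I|J}+e-s}$ values. Hence $HT(X_I|X_J)\le v_{I|J}+e$. Lemma 7 finishes the proof.

(b) We use type classes, as in [2]. Let $N$ be a common denominator of all probabilities. Choose uniformly a sequence of $N$ outcomes whose empirical distribution is exactly the given one. Let $X'_a$ be the sequence of values of $X_a$, written as a string of length at most $L=O(N)$. Let $\Theta'_{sN}$ be the sequence of values of $\Theta_s$, and let the other variables $\Theta'_t$ be constant.

For any collection $V$ of the original variables, its sequence of values is uniformly distributed on a type class of size $2^{NH(V)+O(\log N)}$. Consequently, for $sN\le t<(s+1)N$, given $X'_J$ and $\Theta'^{\,t}$, the variable $X'_I$ is uniform on a set of size
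$$2^{N\cdot H(X_I|X_J,\Theta^s)+O(\log N)}.$$

Put $v=\lfloor N\cdot HT(X_I|X_J)\rfloor$. The new experiment has the pattern $(\mathcal A_{I|J},v+O(\log N))$: use a single list $L_{sN}$, where $s$ attains the minimum in $HT$. It avoids $(\mathcal A_{I|J},v-O(\log N))$, because $N\cdot H(X_I|X_J,\Theta^s)\ge v-sN$ for every $s$. These patterns, over all $I,J$, form a specification with $\varepsilon=O(\log N)$. It remains to apply Theorem 1(b) and Lemma 7. ∎

**Proof of Theorem 3.** Theorem 2(a) shows that (b) implies (a). Conversely, (a) and Theorem 2(b) give (b) for rational probabilities, after dividing by $N$ and letting $N$ grow. The general case follows by continuity.

Assume (c) and take any experiment. Order $Q$ so that the minima in $HT(q_1),\dots,HT(q_r)$ are attained at $c_1\le\dots\le c_r$. Put $c_0=0$ and $W_s=\Theta^{c_s}$. Summation by parts turns (6) into $\sum_{p,s}\alpha_{p,s}c_s\le\sum_s\beta_{q_s}c_s$. Adding (7), applied conditionally on $\Theta_0$, we obtain
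$$\sum_p\alpha_pHT(p)\le\sum_{p,s}\alpha_{p,s}\big(c_s+H(p|\Theta^{c_s})\big)\le\sum_s\beta_{q_s}HT(q_s).$$
This is (b).

Assume (b) and fix an ordering of $Q$. Let $K$ be the set of all vectors $z$ with coordinates
$$z_{p,s}=c_s+H(p|W_0,\dots,W_s)\qquad(p\in P\cup Q,\ 0\le s\le r),$$
where the random variables and the real numbers $0=c_0\le\dots\le c_r$ are arbitrary. This set is convex: choose between two distributions by a biased coin recorded in $W_0$, and average the numbers $c_s$. Every $z\in K$ satisfies
$$\sum_{p\in P}\alpha_p\min_s z_{p,s}\le\sum_{s=1}^r\beta_{q_s}z_{q_s,s}.$$
For integer $c_s$ this follows from (b), applied to the experiment with $\Theta_c=(W_s:c_s=c)$. Rational $c_s$ are scaled to integers by taking independent copies of all variables, and real $c_s$ follow by continuity.

The decompositions $(\alpha_{p,s})$ form a compact convex set, and the left side above is the minimum of $\sum\alpha_{p,s}z_{p,s}$ over it. By the minimax theorem, one decomposition satisfies
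$$\sum_{p,s}\alpha_{p,s}z_{p,s}\le\sum_s\beta_{q_s}z_{q_s,s}\qquad\text{for all }z\in K.$$
Taking all variables constant, with $c_s=0$ for $s<t$ and $c_s=1$ for $s\ge t$, gives (6). Taking $W_0$ constant and all $c_s=0$ gives (7). ∎

**Proof of Theorem 4.** When all hidden variables are constant, $HT$ is the conditional entropy. So the "only if" part follows from Theorem 3.

For the converse fix an experiment. Put $h(I)=HT(X_I|X_J)$, where $J$ is the common condition on the left side of (5). If $\Theta_0$ is replaced by $(\Theta_0,X_J)$, then $h(I)$ becomes the value of $HT(X_I|X_\emptyset)$ in the new experiment. For rational probabilities, Theorem 2(b) therefore gives strings of length $O(N)$ with $C(y_I)=Nh(I)+O(\log N)$ for all $I$. By [4], the function $h$ satisfies every information inequality. By continuity this is true for arbitrary probabilities as well.

Assume that (5) holds for entropy, and write it for $h$. Since $h(J)=0$ and $h(I\cup J)=h(I)$, its left side is $\sum_p\alpha_pHT(p)$. A term $q=(K,M)$ on the right becomes $h(K\cup M)-h(M)$. It remains to show that this is at most $HT(q)$.

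Let the minima in $h(M)$ and $HT(q)$ be attained at $s$ and $t$. Then
$$\begin{aligned}
h(K\cup M)&\le s+t+H(X_K,X_M|X_J,\Theta^{s+t})\\
&\le s+H(X_M|X_J,\Theta^s)+t+H(X_K|X_M,\Theta^t)=h(M)+HT(q).
\end{aligned}$$
Thus (5) holds for $HT$, and by Theorem 3 it holds for total conditional complexity. ∎
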